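# Conditional Factorizations for Private Query Release at Every Dataset Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorization mechanisms answer linear queries privately through one representation shared by all datasets. They are nearly optimal on large datasets, but can be very inaccurate on small ones. In the small regime, a nearly optimal mechanism for every workload has been known since 2013 for the mean squared error, while the same question for the maximum error has remained open. We settle it. Our mechanism runs in polynomial time and, for every workload and dataset size, its maximum error is within a polylogarithmic factor of the best possible under approximate differential privacy. It treats the queries as tasks and meta-learns a linear representation conditioned on the private dataset. A representation learned from $k$ hard queries makes it affordable, in terms of privacy, to sample $2k$ more.

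## 1 Introduction

Answering $m$ linear queries on $n$ records from a universe of size $N$ is a basic problem in differential privacy. A standard method factors the query matrix, measures the right factor with Gaussian noise and reconstructs the answers with the left factor [11]. For large $n$, this is nearly optimal for every workload [17, 6].

For small $n$, the known lower bounds involve only submatrices with at most $n$ columns [15, 17], and these can be much simpler than the whole matrix. Nikolov, Talwar and Zhang [17] matched such bounds, up to polylogarithmic factors, for the error *averaged* over the queries (see also [16]). For the *maximum* error, Nikolov, Tang and Ullman [19, Sec. 1.1.3] point out that no algorithm is known to approach the lower bound, even when all queries are given in advance. Their mechanism has the best guarantee we know of in terms of that bound. It gives error about $n^{1/3}$ on workloads whose lower bound is constant.

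We close this gap with an idea from meta-learning. Denevi, Pontil and Ciliberto [4] replace one shared linear representation by a representation conditioned on side information, and learn it from sampled tasks through a convex surrogate with no trace constraint. Here the tasks are the queries, and the side information is a sample of the queries that are currently answered badly. Drawing this sample leaks information about the dataset. We show that a representation which transfers to unseen queries reduces the leak in proportion to the number of queries it was trained on.

**Contributions and Organization.** First, in Sec. 2, we define a conditional benchmark $\Gamma$. Second, in Sec. 3, we show that every private mechanism has error of order at least $\Gamma/\varepsilon$ when $\delta$ is small, which is known up to logarithmic factors. Third, in Sec. 4, we prove the main result, a mechanism with maximum error $O(\varepsilon^{-1}\Gamma\log^4(mNn/\delta))$. Sec. 5 lists open questions, and the appendix contains the remaining proofs.

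## 2 Conditional Factorization

We begin with the privacy model and then describe the unconditional and conditional benchmarks.

**Queries and Privacy.** A workload is a nonzero matrix $Q\in\mathbb R^{m\times N}$ with rows $q_1,\dots,q_m$, which we treat as column vectors. A dataset is a histogram $h\in\mathbb Z_{\ge0}^N$ with $\|h\|_1\le n$. Datasets $h,h'$ are neighbors if $h'-h=\pm e_j$ for some $j$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-private if
$$\Pr[\mathcal M(h)\in E]\le e^{\varepsilon}\Pr[\mathcal M(h')\in E]+\delta$$
for all neighbors and all events $E$. Its error is
$$\operatorname{err}(\mathcal M)=\max_h\ \mathbb E\,\|\mathcal M(h)-Qh\|_\infty ,$$
and $\mathrm{opt}$ is the infimum of the error over all $(\varepsilon,\delta)$-private mechanisms. Throughout, $0<\varepsilon\le1$, $0<\delta\le1/2$ and $\varepsilon n\ge1$.

**Unconditional Factorization.** Let $\operatorname{row}(A)$ and $\operatorname{col}(A)$ be the largest Euclidean norms of a row and of a column of $A$, and let $\|A\|_{\max}$ be its largest absolute entry. If $Q=LR$, one can release $L(Rh+\xi)$, with Gaussian noise $\xi$ proportional to $\operatorname{col}(R)$. The best such mechanism is governed by the norm
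$$\gamma_2(A)=\min\{\operatorname{row}(L)\operatorname{col}(R):A=LR\}.$$

We use the following standard facts.

- Deleting rows or columns, or repeating rows, does not increase $\gamma_2$.
- $\|A\|_{\max}\le\gamma_2(A)\le\min\{\operatorname{row}(A),\operatorname{col}(A)\}$ and $\gamma_2(uv^\top)=\|u\|_\infty\|v\|_\infty$.
- $\gamma_2([A_1\cdots A_t])\le\sqrt t\,\max_l\gamma_2(A_l)$.

We also use the dual formula [10], in which $\|\cdot\|_*$ is the trace norm:
$$\gamma_2(A)=\max\big\{\|U^{1/2}AC^{1/2}\|_*:\ U,C\succeq0\text{ diagonal},\ \operatorname{Tr}U=\operatorname{Tr}C=1\big\}.\tag{1}$$

**Conditional Factorization.** Write $Q_S$ for the submatrix with columns $S$, and $Q^I$ for the matrix whose rows are listed in $I$. An oracle that knew the support $S$ of the dataset would factor only $Q_S$. Since privacy hides groups of about $1/\varepsilon$ records, the relevant benchmark is
$$\Gamma=\max\{\gamma_2(Q_S):|S|\le s\},\qquad s=\lfloor\varepsilon n\rfloor .$$
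A mechanism cannot imitate this oracle directly, because the support is private.

**Remark 1 (Replacing a Record).** Suppose datasets have exactly $n$ records and neighbors differ by a replacement. Subtracting the first column of $Q$ from all columns shifts the answers by a known vector, and the zero column then acts as an absent record. Our bounds apply to the shifted matrix, up to constants.

## 3 The Advantage of Conditional Factorization

We first check that $\Gamma/\varepsilon$ is the right target. Part (ii) below is the reconstruction bound of [15] combined with [13]. Part (i) removes the logarithms for small $\delta$ by a correlation argument of a familiar type.

**Theorem 1 (Error of a Generic Mechanism).**

*(i) If $\delta\le n^{-3/2}/12$, then $\mathrm{opt}\ge\Gamma/(16\varepsilon)$.*

*(ii) If $\delta\le\varepsilon\le1/4$, then $\mathrm{opt}=\Omega\big(\Gamma/(\varepsilon\log(2m)\log(2n))\big)$.*

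*Proof.* Part (ii) is proved in App. A. For (i), let $S$ attain $\Gamma$, let $g=\lfloor1/\varepsilon\rfloor$, and let $x$ be uniform on $\{0,1\}^S$. Then $gx$ is a dataset, since $gs\le n$. Clip the outputs of a private mechanism $\mathcal M$ to $[-gs\Gamma,gs\Gamma]$. This does not increase its error on these datasets.

Let $\mu$ be the law of $(x,\mathcal M(gx))$. Let $\mu_j$ be the law of $(x,\mathcal M(gx'))$, where $x'$ is $x$ with bit $j$ flipped. Put $\Delta(x,y)=y-gQ_Sx$ and $\chi_j=2x_j-1$. Changing variables from $x$ to $x'$ gives
$$gQe_j=-\mathbb E_\mu[\chi_j\Delta]-\mathbb E_{\mu_j}[\chi_j\Delta].$$

By group privacy, $\mu_j(E)\le e\,\mu(E)+eg\delta$ for every event $E$. Hence $\mu_j=f_j\mu+\rho_j$, where $0\le f_j\le e$ and $\rho_j$ is a measure of mass at most $eg\delta$. Set $\psi_j=\chi_j(1+f_j)$. Since $\|\Delta\|_\infty\le2gs\Gamma$,
$$gQ_S=-\mathbb E_\mu[\Delta\psi^\top]-H,\qquad \|H\|_{\max}\le 2gs\Gamma\cdot eg\delta .$$

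We have $\|\psi\|_\infty\le4$. Also $\gamma_2(H)\le\sqrt s\,\|H\|_{\max}\le g\Gamma/2$, because $gs^{3/2}\le n^{3/2}$. The triangle inequality for $\gamma_2$ yields $g\Gamma\le4\operatorname{err}(\mathcal M)+g\Gamma/2$. The claim follows from $g\ge1/(2\varepsilon)$. ∎

**Conditional Vs. Unconditional Factorization.** We always have $\Gamma\le\gamma_2(Q)$. The next example, verified in App. B, shows that the ratio can be as large as the dataset.

**Example 1 (Sparse Queries).** Let $\varepsilon=1$ and $m=N=n^4$. For large $n$, there is a $0/1$ workload with $\Gamma\le8$ and $\gamma_2(Q)\ge n/8$.

On this workload, up to logarithmic factors, the factorization mechanism guarantees error $n$, private multiplicative weights [8] guarantees $n^{1/2}$, and the mechanism of [19] guarantees $n^{1/3}$. The mechanism of the next section has polylogarithmic error.

## 4 Conditional Factorization Mechanism

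Our outer loop is boosting for queries, due to Dwork, Rothblum and Vadhan [5]. Each round samples about $\varepsilon n$ queries from a distribution that favors the badly answered ones, and fits a dataset to them. This distribution depends on $Qh$, and paying for each draw separately forces an error of order $\sqrt n$.

Suppose, however, that $Q=LR+B$ and that a noisy version $z$ of $LRh$ is already public. We can then sample using $z+Bh$ in place of $Qh$. The cost of a draw to a record $j$ becomes the mean of $B_{ij}^2$ over the sampled query $i$. So we need a representation that leaves small residuals on a distribution of queries known only through samples.

**The Surrogate Problem.** In [4], a representation $\theta$ is scored, up to scaling, by $\operatorname{Tr}(\theta^\dagger W)+\operatorname{Tr}(\theta C)$, where $W$ and $C$ are the covariances of the tasks and of the inputs. With $\theta=R^\top R$, the first term measures the noise in the answers and the second measures the privacy cost. We take $C$ to be the identity on a set of active columns. The minimizer is then $W^{1/2}$ [1, 4]. Indeed, expanding $\|\theta^{-1/2}W^{1/2}-\theta^{1/2}\|_F^2\ge0$ gives
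$$2\operatorname{Tr}W^{1/2}\le\operatorname{Tr}(\theta^{-1}W)+\operatorname{Tr}\theta\qquad\text{for all }W\succeq0,\ \theta\succ0.\tag{2}$$

Our meta-algorithm follows this minimizer, giving each new query just enough weight to be represented. Fix an integer $k$ and a scale $\gamma\ge\|Q\|_{\max}$. For $\theta\succ0$ and a vector $q$, define
$$\theta[q]=(\theta^2+u\,qq^\top)^{1/2},\qquad a(\theta,q)=\theta\,\theta[q]^{-1}q,\qquad b(\theta,q)=q-a(\theta,q),\tag{3}$$
where $u$ is the smallest number in $\{2^l\gamma^2/k:l=0,1,\dots\}$ for which $q^\top\theta[q]^{-1}q\le1$. Every $u\ge\|q\|^2$ satisfies this inequality, since operator monotonicity of the square root then gives $\theta[q]\succeq qq^\top$.

> **Algorithm 1** (Meta-Algorithm)
>
> **Input** $k$, $\gamma$, and independent draws from a distribution $p$ on $[m]$.
>
> **Initialization** $J=[N]$, with $L$ and $R$ empty.
>
> **While** $J\neq\emptyset$, make the following pass, with all queries restricted to $J$.
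> 1. Set $\theta_0=\gamma^2\,\mathrm{Id}$. For $t=1,\dots,k$, draw $i_t\sim p$ and set $\theta_t=\theta_{t-1}[q_{i_t}]$.
> 2. For every $i\in[m]$, set $\bar a_i=\frac1k\sum_{t=1}^k a(\theta_{t-1},q_i)$.
> 3. Let $G=\{j\in J:(\theta_k)_{jj}\le16\gamma^2\}$. If $|G|<|J|/2$, stop and **fail**.
> 4. Append $\theta_k^{-1/2}\bar a_i$ to row $i$ of $L$, for every $i$. Append to $R$ a block of $|J|$ rows, equal to $\theta_k^{1/2}$ on the columns in $G$ and zero elsewhere. Remove $G$ from $J$.
>
> **Return** $L$, $R$ and $B=Q-LR$.

Step 1 addresses the online trace minimization problem posed in [19], where column norms are also controlled by reduction to their average (see [18] for subsequent work). Step 2 is an online-to-batch conversion [3].

The first proposition shows that a sample of about $\varepsilon n$ queries has a good factorization over the whole universe. The second shows that the learned representation transfers to new queries at rate $1/k$, in every column.

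**Proposition 2 (Few Rows Behave Like Few Columns).** *If $I$ lists fewer than $4s$ rows, then $\gamma_2(Q^I)\le12\Gamma$.*

**Proposition 3 (Transfer to Unseen Queries).** *Let $\gamma\ge\|Q\|_{\max}$, $\Lambda\ge1$ and $D=\lfloor\log_2N\rfloor+1$. Alg. 1 makes at most $Dk$ draws and has the following properties.*

*(a) It never fails if $\gamma_2(Q^I)\le\gamma$ for every list $I$ of $k$ rows.*

*(b) Whenever it returns, $\operatorname{row}(L)\le\sqrt D$, $\operatorname{col}(R)\le4\gamma$ and $\|B\|_{\max}\le5\gamma$.*

*(c) With probability at least $1-2Ne^{-\Lambda}$, it either fails or returns $B$ with*
$$\max_j\ \mathbb E_{i\sim p}B_{ij}^2\le\frac{100\gamma^2\Lambda}{k}.$$

The proofs are in App. C.

**The Private Estimator.** By (c), once we have trained with parameter $k$, a run with parameter $2k$ has a privacy cost that does not grow with $k$. We can therefore keep doubling, in the spirit of recursive private preconditioning [9].

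Let $K$ be the smallest power of two with $K\ge\varepsilon n$, so that $K<2\varepsilon n\le4s$. Set
$$T=2\lceil2\ln(2m)\rceil+1,\qquad M=T(1+\log_2K)^2,\qquad\Lambda=2\ln(12mNnM/\delta).$$
For a scale $\gamma$, set
$$\sigma=\frac{100\gamma\sqrt{M\ln(2/\delta)}}{\varepsilon},\qquad\alpha=200\,T\Lambda\sigma,\qquad\phi(x)=\min\{1,|x|/\alpha\}.$$
Given earlier answers $y^1,\dots,y^{r-1}\in\mathbb R^m$ and a vector $v\in\mathbb R^m$, define a distribution on $[m]$ by
$$P_r[v](i)\ \propto\ \exp\Big(\sum_{l<r}\phi(y^l_i-v_i)\Big).\tag{4}$$

> **Algorithm 2** (Conditional Factorization Mechanism)
>
> If $\varepsilon n<10^4\Lambda$, return $0$. Otherwise start with $\gamma=\|Q\|_{\max}$.
>
> **For** $r=1,\dots,T$:
> 1. Set $(B,z)=(Q,0)$.
> 2. *Refinement stages.* For $k=2,4,\dots,K$, run Alg. 1 with $p=P_r[z+Bh]$. If it fails, double $\gamma$ and restart from $r=1$. Otherwise set $B=Q-LR$ and $z=L(Rh+\xi)$, with fresh $\xi\sim\mathcal N(0,\sigma^2\mathrm{Id})$.
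> 3. *Fitting stage.* Draw a list $I$ of $K$ independent rows from $P_r[z+Bh]$. Set $o=B^Ih+\xi'$, with fresh $\xi'\sim\mathcal N(0,\Lambda\sigma^2\mathrm{Id})$. Let $\hat h$ minimize $\|B^I\hat h-o\|_\infty$ over real vectors with $\|\hat h\|_1\le n$, with a fixed rule for ties. Set $y^r=z+B\hat h$.
>
> **Return** the coordinatewise median of $y^1,\dots,y^T$, clipped to $[-n\|Q\|_{\max},n\|Q\|_{\max}]$.

The mechanism does not need to know $\Gamma$. We measure its running time in real arithmetic, with exact sampling and matrix square roots.

**Theorem 4 (Error of the Mechanism in Alg. 2).** *For every workload $Q$ and every $n\ge1/\varepsilon$, Alg. 2 is $(\varepsilon,\delta)$-private, runs in time polynomial in $m$, $N$ and $n$, and has error*
$$O\Big(\frac{\Gamma}{\varepsilon}\,\log^{3/2}(2m)\,\log(2n)\,\sqrt{\log(1/\delta)}\,\log\frac{mNn}{\delta}\Big).$$
*For each dataset, the same bound on the maximum error holds with probability at least $1-\delta$.*

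*Proof (Sketch).* App. D gives the full argument. Within a round, $z+Bh$ stays uniformly close to $Qh$, so all sampling distributions are within a factor of two of $P_r[Qh]$. Prop. 3 then bounds the privacy cost of every stage by $O(\gamma^2/\sigma^2)$, and there are at most $M$ stages. The last residual matrix has short columns, so the fitted vector $\hat h$ generalizes to most queries. Boosting extends the accuracy to all queries. Finally, Prop. 2 keeps $\gamma$ below $24\Gamma$. ∎

**Proposed Vs. Optimal Mechanism.** Thms. 1 and 4 answer the question of Sec. 1. For every workload and $\delta\le n^{-3/2}/12$,
$$\frac{\Gamma}{16\varepsilon}\ \le\ \mathrm{opt}\ \le\ \operatorname{err}(\text{Alg. 2})\ \le\ O\Big(\log^4\frac{mNn}{\delta}\Big)\,\frac{\Gamma}{\varepsilon}.$$
For any $\delta\le\varepsilon\le1/4$, the ratio to $\mathrm{opt}$ is $O(\log^6(mNn/\delta))$.

**Comparison to Earlier Mechanisms.** Take $\varepsilon$ constant and ignore logarithms. For counting queries, the bound of [19, Thm. 1.3] reads $(n\Gamma)^{1/3}$, and ours is $\Gamma$. Since $\Gamma\le\sqrt n$, ours is smaller except at the upper end of the range. The mechanism of [19] also handles adaptive online queries, which ours does not. The near-optimality results of [17, 16] for small datasets concern only the average over the queries.

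**Remark 2 (Bounded VC Dimension).** Counting queries of constant VC dimension $d\ge2$ have discrepancy $O(s^{1/2-1/(2d)})$ on any $s$ points [12]. By Eq. (5) below, Thm. 4 gives maximum error $n^{1/2-1/(2d)}$ for constant $\varepsilon$, up to logarithms. The corresponding exponent from [19] is $1/2-1/(6d)$.

## 5 Conclusion

The optimal maximum error for private linear queries is determined, up to polylogarithmic factors and at every dataset size, by the factorization norms of submatrices with $\varepsilon n$ columns. It is attained efficiently by meta-learning a representation on the queries that the dataset makes hard.

Two questions remain. The first is whether the same error is possible when queries arrive online, since our sampler uses the entire workload. The second is whether $\Gamma$, a maximum over supports, can be replaced by a quantity that depends on the support of the actual dataset.

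## References

[1] A. Argyriou, T. Evgeniou, M. Pontil. Convex multi-task feature learning. *Machine Learning*, 2008.

[2] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[3] N. Cesa-Bianchi, A. Conconi, C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Trans. Inf. Theory*, 2004.

[4] G. Denevi, M. Pontil, C. Ciliberto. Conditional meta-learning of linear representations. arXiv:2103.16277, 2021.

[5] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.

[6] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[7] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.

[8] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

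[9] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. *COLT*, 2019.

[10] T. Lee, A. Shraibman, R. Špalek. A direct product theorem for discrepancy. *CCC*, 2008.

[11] C. Li, M. Hay, V. Rastogi, G. Miklau, A. McGregor. Optimizing linear counting queries under differential privacy. *PODS*, 2010.

[12] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 1995.

[13] J. Matoušek, A. Nikolov, K. Talwar. Factorization norms and hereditary discrepancy. *IMRN*, 2020.

[14] M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd ed., 2018.

[15] S. Muthukrishnan, A. Nikolov. Optimal private halfspace counting via discrepancy. *STOC*, 2012.

[16] A. Nikolov. An improved private mechanism for small databases. *ICALP*, 2015.

[17] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.

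[18] A. Nikolov, H. Tang. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.

[19] A. Nikolov, H. Tang, J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358, 2026.

# Appendix

App. A completes the lower bound and App. B verifies the example. App. C analyzes the meta-algorithm, and App. D proves the main theorem.

## A Proof of Thm. 1(ii)

The hereditary discrepancy of $A$ is $\operatorname{hdisc}(A)=\max_S\min_{v\in\{\pm1\}^S}\|A_Sv\|_\infty$. By [13], every matrix $A$ with $m$ rows satisfies
$$\gamma_2(A)\le O(\log(2m))\operatorname{hdisc}(A).\tag{5}$$

Let $\mathcal M$ be private with error $\beta$, and let $g=\lfloor1/(4\varepsilon)\rfloor$. Fix a nonempty $S$ with $|S|\le s$. Draw $x$ uniformly from $\{0,1\}^S$, and let $\hat x\in\{0,1\}^S$ minimize $\|\mathcal M(gx)-gQ_S\hat x\|_\infty$.

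Flipping one bit of $x$ changes the law of the output by at most $g(\varepsilon+\delta)\le1/2$ in total variation. So each bit of $\hat x$ is wrong with probability at least $1/4$. By Markov's inequality, $\|Q_S(x-\hat x)\|_\infty\le20\beta/g$ with probability at least $0.9$. On some outcome in this event, at least $|S|/10$ bits are wrong, since otherwise the expected fraction of wrong bits would be at most $0.2$.

Thus every such $S$ has a signing of at least a tenth of its columns with discrepancy at most $20\beta/g$. Repeating on the unsigned columns gives $\operatorname{hdisc}(Q_S)\le(1+10\ln s)\,20\beta/g$. Eq. (5) concludes the proof. ∎

## B Proof of Ex. 1

Let the entries of $Q$ be independent, each equal to $1$ with probability $n^{-2}$ and to $0$ otherwise. A fixed $a\times b$ submatrix with $b\le n$ has at least $t=8(a+b)$ ones with probability at most
$$(e\,ab\,n^{-2}/t)^t\le n^{-t}=N^{-2(a+b)}.$$
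There are at most $N^{a+b}$ such submatrices. So, with probability $1-o(1)$, every submatrix with at most $n$ columns has a row or a column with at most $16$ ones.

Removing these rows and columns one at a time writes any $Q_S$ with $|S|\le n$ as $A_1+A_2$, with $\operatorname{row}(A_1)\le4$ and $\operatorname{col}(A_2)\le4$. Hence $\Gamma\le8$.

Next, $\|Q\|_F^2\ge N^{3/2}/2$ with probability $1-o(1)$. Expanding the trace gives $\mathbb E\operatorname{Tr}((Q^\top Q)^2)\le4N^2$, so this trace is at most $8N^2$ with probability at least $1/2$. When all three events hold, Eq. (1) and Hölder's inequality give
$$\gamma_2(Q)\ge\frac{\|Q\|_*}{N}\ge\frac{\|Q\|_F^3}{N\sqrt{\operatorname{Tr}((Q^\top Q)^2)}}\ge\frac{N^{1/4}}8=\frac n8.\qquad∎$$

## C Proofs of the Propositions in Sec. 4

### C.1 Proof of Prop. 2

We use the sparsification theorem of [2]. For any vectors $v_1,\dots,v_N\in\mathbb R^d$, there are weights $\omega_j\ge0$, at most $4d$ of them nonzero, such that
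$$\sum_jv_jv_j^\top\preceq\sum_j\omega_jv_jv_j^\top\preceq9\sum_jv_jv_j^\top .$$

Let $U$ and $C=\operatorname{diag}(c)$ attain Eq. (1) for $Q^I$, and let $x_j$ be column $j$ of $U^{1/2}Q^I$. Apply the theorem to $v_j=\sqrt{c_j}\,(x_j,1)$, whose dimension is at most $4s$.

The weights $c'_j=\omega_jc_j$ have a support $S$ of size at most $16s$. The last coordinate gives $\sum_jc'_j\le9$, and the others give $\sum_jc_jx_jx_j^\top\preceq\sum_jc'_jx_jx_j^\top$. Using Eq. (1) again,
$$\gamma_2(Q^I)=\operatorname{Tr}\Big(\sum_jc_jx_jx_j^\top\Big)^{1/2}\le\operatorname{Tr}\Big(\sum_jc'_jx_jx_j^\top\Big)^{1/2}\le3\gamma_2(Q_S).$$
Splitting $S$ into at most $16$ sets of size at most $s$ gives $\gamma_2(Q_S)\le4\Gamma$. ∎

### C.2 Proof of Prop. 3

**Lemma 5 (One Update).** *In Eq. (3), write $\theta'=\theta[q]$, $a=a(\theta,q)$ and $b=b(\theta,q)$. Then $\theta'\succeq\theta$ and*
$$a^\top\theta^{-1}a\le1,\qquad b_j^2\le(\theta'-\theta)_{jj}\ \text{ for all }j,\qquad u\le\gamma^2/k+3\operatorname{Tr}(\theta'-\theta).$$

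*Proof.* The square root is operator monotone, so $\theta'\succeq\theta$. Let $v=\theta'^{-1}q$. Then $v^\top\theta'v\le1$, $a=\theta v$ and $b=(\theta'-\theta)v$. Hence $a^\top\theta^{-1}a=v^\top\theta v\le1$. By Cauchy–Schwarz,
$$b_j^2\le(\theta'-\theta)_{jj}\;v^\top(\theta'-\theta)v\le(\theta'-\theta)_{jj}.$$

For the last claim, assume $u>\gamma^2/k$, so that $u/2$ was rejected. Since $\theta'\preceq\sqrt2\,(\theta^2+\frac u2qq^\top)^{1/2}$, we get $q^\top\theta'^{-1}q>1/\sqrt2$. Eq. (2), with $W=\theta^2$ and evaluated at $\theta'$, gives
$$2\operatorname{Tr}\theta\le\operatorname{Tr}(\theta'^{-1}\theta^2)+\operatorname{Tr}\theta'=2\operatorname{Tr}\theta'-u\,q^\top\theta'^{-1}q .$$
Thus $u\le2\sqrt2\operatorname{Tr}(\theta'-\theta)$. ∎

We now prove the proposition. Every completed pass at least halves $J$, so there are at most $D$ passes, and pass $l$ has $|J|\le2^{1-l}N$. Fix a pass and put $d=|J|$.

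**(a)** By assumption, the sampled rows, restricted to $J$, factor as $L_*R_*$ with $\operatorname{row}(L_*)\le1$ and $\operatorname{col}(R_*)\le\gamma$. Let $\theta_*=R_*^\top R_*+\gamma^2\mathrm{Id}$. Then $\operatorname{Tr}\theta_*\le2\gamma^2d$ and $q_{i_t}^\top\theta_*^{-1}q_{i_t}\le1$ for every $t$.

Let $u_t$ be the weight used at step $t$, and let $F=\operatorname{Tr}\theta_k$. Since $\theta_k^2=\gamma^4\mathrm{Id}+\sum_tu_tq_{i_t}q_{i_t}^\top$, Lemma 5 gives
$$\operatorname{Tr}(\theta_*^{-1}\theta_k^2)\le\gamma^2d+\sum_tu_t\le\gamma^2d+\gamma^2+3(F-\gamma^2d)\le3F .$$
Eq. (2), with $W=\theta_k^2$ and evaluated at $3\theta_*$, gives $2F\le F+6\gamma^2d$. So at most $6d/16$ diagonal entries of $\theta_k$ exceed $16\gamma^2$, and the pass does not fail.

**(b)** Since $\theta_{t-1}\preceq\theta_k$, Lemma 5 gives $\|\theta_k^{-1/2}a(\theta_{t-1},q_i)\|\le1$ for all $i$ and $t$. The same holds for the average $\bar a_i$. Each pass therefore adds at most $1$ to the squared norm of a row of $L$.

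A column $j$ of $R$ is nonzero only in the pass where $j\in G$, and its squared norm is $(\theta_k)_{jj}\le16\gamma^2$. In that pass $(LR)_{ij}=(\bar a_i)_j$, so
$$B_{ij}=\frac1k\sum_{t=1}^kb(\theta_{t-1},q_i)_j .\tag{6}$$
Moreover, $a^\top\theta^{-1}a\le1$ implies $a_j^2\le\theta_{jj}$. Together with $|Q_{ij}|\le\gamma$, this gives
$$(\theta_{t-1})_{jj}\le16\gamma^2\quad\Longrightarrow\quad|b(\theta_{t-1},q_i)_j|\le5\gamma\ \text{ for all }i.\tag{7}$$
The premise holds at every step when $j\in G$. Hence $|B_{ij}|\le5\gamma$.

**(c)** Condition on the earlier passes, fix $j\in J$, and define
$$X_t=\frac{b(\theta_{t-1},q_{i_t})_j^2}{25\gamma^2}\ \mathbf 1\{(\theta_{t-1})_{jj}\le16\gamma^2\}.$$
By Eq. (7), $X_t\in[0,1]$. Let $\mu_t$ be its expectation given the earlier draws. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E\exp\big(\sum_t(\mu_t/2-X_t)\big)\le1$. So, with probability at least $1-e^{-\Lambda}$,
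$$\sum_t\mu_t\le2\sum_tX_t+2\Lambda .$$

If $j\in G$, all the indicators equal one, and Lemma 5 gives $\sum_tX_t\le(\theta_k)_{jj}/(25\gamma^2)\le1$. Jensen's inequality applied to Eq. (6) then yields
$$\mathbb E_{i\sim p}B_{ij}^2\le\frac{25\gamma^2}k\sum_t\mu_t\le\frac{100\gamma^2\Lambda}k .$$
A union bound over the at most $2N$ pairs of a pass and an active column finishes the proof. ∎

## D Proof of Thm. 4

Note that $\|Q\|_{\max}\le\Gamma$ and $\Lambda=O(\log(mNn/\delta))$. Also, $\Lambda$ is at least each of $D$, $\ln(2N)$ and $\ln(2/\delta)$.

If $\varepsilon n<10^4\Lambda$, the output $0$ is private and has error at most $n\|Q\|_{\max}\le10^4\Lambda\Gamma/\varepsilon$. From now on, $K\ge\varepsilon n\ge10^4\Lambda$.

### D.1 Scales and Running Time

By Prop. 2, any list $I$ of at most $K$ rows has
$$\gamma_2(Q^I)\le\min\{12\Gamma,\ \sqrt K\,\|Q\|_{\max}\}.$$
By Prop. 3(a), no restart occurs once $\gamma$ reaches this value. So every execution uses at most $1+\log_2K$ scales, all satisfying $\gamma\le24\Gamma$, and has at most $M$ stages in total.

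Each update in Eq. (3) tries $O(\log(2kN))$ values of $u$, and each fitting stage solves one linear program. The running time is therefore polynomial.

### D.2 All Stages Are Regular

Fix the dataset $h$. At a given scale and in a given round $r$, put
$$w=P_r[Qh],\qquad \eta=2\Lambda\sigma=\frac{\alpha}{100T}.$$
Say that the pair $(B,z)$ has *level $k$* if
$$\|z+Bh-Qh\|_\infty\le\eta\qquad\text{and}\qquad\max_j\mathbb E_{i\sim w}B_{ij}^2\le200\gamma^2\Lambda/k .$$
The initial pair $(Q,0)$ has level $1$.

The exponent in Eq. (4) is $(T/\alpha)$-Lipschitz in $v_i$. So, for a pair of level $k$, the distribution $p=P_r[z+Bh]$ satisfies
$$w/2\le p\le2w\qquad\text{and}\qquad\max_j\mathbb E_{i\sim p}B_{ij}^2\le400\gamma^2\Lambda/k.\tag{8}$$

Call a refinement stage with parameter $k$ *regular* if it either fails or produces a pair of level $k$. Call a fitting stage *regular* if
$$\operatorname{col}(B^I)\le30\gamma\sqrt\Lambda\qquad\text{and}\qquad\mathbb E_{i\sim w}\,\phi\big(y^r_i-(Qh)_i\big)\le1/8.\tag{9}$$

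**Lemma 6.** *With probability at least $1-\delta/(2n)$, all stages are regular.*

*Proof.* Condition on a history in which all earlier stages were regular. We will use that a centered Gaussian of variance at most $\Lambda\sigma^2$ exceeds $\eta$ in absolute value with probability at most $e^{-\Lambda}$.

*Refinement stage.* The incoming pair has level $k/2$, so $w\le2p$. By Prop. 3(c), except with probability $2Ne^{-\Lambda}$, the stage fails or the new $B$ meets the second condition of level $k$. For the new pair, $z+Bh-Qh=L\xi$, whose coordinates have variance at most $D\sigma^2$. The stage is thus irregular with probability at most $(2N+m)e^{-\Lambda}$.

*Fitting stage.* The incoming pair has level $K$. For a fixed $j$, the variables $X_t=B_{i_tj}^2/(25\gamma^2)$ are independent and lie in $[0,1]$. By Eq. (8), $\sum_t\mathbb EX_t\le16\Lambda$. Since $e^x\le1+2x$ on $[0,1]$, we get $\sum_tX_t\le33\Lambda$ except with probability $e^{-\Lambda}$. A union bound over $j$ gives the first part of Eq. (9).

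Except with probability $Ke^{-\Lambda}$, we also have $\|\xi'\|_\infty\le\eta$. Since $h$ is feasible in the linear program, this implies $\|B^I(\hat h-h)\|_\infty\le2\eta$.

Consider the functions $f_v(i)=\phi((Bv)_i)$ with $\|v\|_1\le2n$. They take values in $[0,1]$, and the class is fixed before $I$ is drawn. The Rademacher bound [14, Thm. 3.3] states that, except with probability $e^{-\Lambda}$, all of them satisfy
$$\mathbb E_pf_v\le\frac1K\sum_tf_v(i_t)+2\widehat{\mathcal R}+3\sqrt{\frac{\Lambda+\ln2}{2K}},$$
where $\widehat{\mathcal R}$ is the empirical Rademacher complexity of the class. The last term is at most $0.03$. By the contraction lemma and Massart's lemma [14],
$$\widehat{\mathcal R}\le\frac{2n}{\alpha K}\operatorname{col}(B^I)\sqrt{2\ln(2N)}\le\frac{85\gamma\Lambda}{\alpha\varepsilon}\le0.005 .$$

Take $v=\hat h-h$. We have $y^r-Qh=(z+Bh-Qh)+Bv$, and $\phi$ is subadditive. Using $T\ge3$,
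$$\mathbb E_{i\sim p}\,\phi\big(y^r_i-(Qh)_i\big)\le3\eta/\alpha+0.01+0.03\le0.05 .$$
Since $w\le2p$, the second part of Eq. (9) follows. The stage is irregular with probability at most $(N+K+1)e^{-\Lambda}$.

Both failure probabilities are at most $6mNn\,e^{-\Lambda}$. Summing over at most $M$ stages gives at most $\delta/(2n)$. ∎

### D.3 Accuracy

Suppose all stages are regular, and consider the last scale. Let
$$\Phi_r=\sum_{i=1}^m\exp\Big(\sum_{l\le r}\phi\big(y^l_i-(Qh)_i\big)\Big).$$
Then $\Phi_0=m$. By Eq. (9) and $e^x\le1+2x$, we have $\Phi_r\le(1+\frac14)\Phi_{r-1}$. So, for every query $i$,
$$\sum_{r=1}^T\phi\big(y^r_i-(Qh)_i\big)\le\ln m+T/4<T/2 .$$
More than half of the values $y^r_i$ are therefore within $\alpha$ of $(Qh)_i$, and so is their median. Clipping does not increase the error.

If some stage is irregular, clipping bounds the error by $2n\Gamma$. By Lemma 6, this contributes at most $\Gamma$ to its expectation. Substituting $\gamma\le24\Gamma$ into the definition of $\alpha$ gives both accuracy claims.

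### D.4 Privacy

We track the privacy loss of a single record, as in individual privacy accounting [7]. The *transcript* is the sequence of all sampled indices and all noisy vectors $Rh+\xi$ and $B^Ih+\xi'$, over all scales. The restarts, the objects $L,R,B,z,\hat h,y^r$ and the output are functions of the transcript alone. It suffices to prove that the transcript is private.

Fix neighbors $h$ and $h'=h\pm e_j$, and run the mechanism on $h$. For each entry of the transcript, let $\ell$ be the logarithm of the ratio of its conditional densities under $h$ and $h'$. Let $Z$ be the sum of these terms. Assign to each entry a cost $c$, determined by the earlier entries:

| Entry | Cost $c$ |
|---|---|
| $Rh+\xi$ | $\lVert Re_j\rVert^2/\sigma^2$ |
| $B^Ih+\xi'$ | $\lVert B^Ie_j\rVert^2/(\Lambda\sigma^2)$ |
| a draw from $p=P_r[z+Bh]$ | $(T/\alpha)^2\,\mathbb E_{i\sim p}B_{ij}^2$ |

Let $\lambda=2\ln(2/\delta)/\varepsilon\ge1$. We claim that after every history, regular or not,
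$$\mathbb E[e^{\lambda\ell}\mid\text{history}]\le e^{2\lambda^2c}.\tag{10}$$

For a Gaussian entry, the left side equals $e^{\lambda(\lambda+1)c/2}$.

For a draw, the distribution under $h'$ has the form $p(i)e^{-x_i}/\mathbb E_pe^{-x}$, with $|x_i|\le(T/\alpha)|B_{ij}|$. Since $\|B\|_{\max}\le5\gamma$ always holds, $\lambda|x_i|\le\gamma/(20\varepsilon\sigma)\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_pe^{\lambda\ell}=\mathbb E_pe^{\lambda x}\,\big(\mathbb E_pe^{-x}\big)^\lambda\le\exp\big((\lambda^2+\lambda)\,\mathbb E_px^2\big),$$
because the terms linear in $x$ cancel. This proves Eq. (10).

Let $V$ be the total cost. The transcript has bounded length, so Eq. (10) gives $\mathbb E\,e^{\lambda Z-2\lambda^2V}\le1$. By Markov's inequality, except with probability $\delta/2$,
$$Z\le2\lambda V+\varepsilon/2 .\tag{11}$$

Now suppose all stages are regular. A refinement stage makes at most $Dk$ draws from a pair of level $k/2$, and a fitting stage makes $K$ draws from a pair of level $K$. By Eq. (8), the draws of any one stage cost at most
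$$(T/\alpha)^2\cdot800D\gamma^2\Lambda\le\gamma^2/\sigma^2 .$$
The Gaussian entry of a stage costs at most $900\gamma^2/\sigma^2$, by Prop. 3(b) and Eq. (9). The ratio $\gamma/\sigma$ is the same at all scales, so
$$V\le\frac{901M\gamma^2}{\sigma^2}=\frac{901\,\varepsilon^2}{10^4\ln(2/\delta)}\le\frac{\varepsilon}{4\lambda}.$$

Together with Eq. (11) and Lemma 6, this shows that $\Pr_h[Z>\varepsilon]\le\delta$. For any set $E$ of transcripts,
$$\Pr_h[E]\le\Pr_h[E,\ Z\le\varepsilon]+\delta\le e^\varepsilon\Pr_{h'}[E]+\delta .$$
The ordered pair of neighbors was arbitrary, so Alg. 2 is $(\varepsilon,\delta)$-private. ∎
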